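# Exactly Minimax Low-Rank Projection in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Many low-rank learning methods solve an unconstrained problem and then project the solution onto the matrices of rank at most $r$. Under white Gaussian noise of known variance $\sigma^2$, projection onto a $D$-dimensional linear subspace containing the signal leaves expected squared error $D\sigma^2$. We ask whether the non-convex set of $m\times n$ matrices of rank at most $r$, with $m\le n$ and dimension $D=r(m+n-r)$, admits the same guarantee.

For complex matrices it does, at every size and rank: the minimax risk is exactly $D\sigma^2$, and a closed-form estimator of rank at most $r$ attains it. For real matrices we prove the same identity when $n-r\ge C\log m$, where $C$ is an absolute constant. When $r\le n/C$, it is attained by an estimator of rank at most $r$ computed from one SVD. Some restriction is necessary, since the identity fails for real square matrices with $r=n-1$. The results hold in finite samples and for every signal strength. As an application, we obtain an exactly minimax two-step method for tensor regression streams with exogenous predictors and one mode of sufficiently low rank.

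## 1. Introduction

Low-rank models are widely used in multivariate regression, signal processing and spatio-temporal analysis. A common way to fit them has two steps: compute the least squares solution, and then truncate its singular value decomposition (SVD). This suits data streams, because the first step can be updated cheaply. Yu, Cheng and Liu (2015) built their online tensor learning algorithm on this scheme. They argued that the scheme is nearly optimal, and that the low-rank set acts much like a convex set at short range. In support, they proved that truncation reduces the error when the noise is small compared with the smallest nonzero singular value of the target.

It is natural to ask whether non-convexity has any statistical cost once this assumption is removed. For truncation it does: for large square matrices of fixed rank, its worst-case error is $2.5$ times that of a linear model of the same dimension (Gavish & Donoho, 2014). The question is therefore about the best possible estimator. Donoho and Gavish (2014) studied this minimax risk over real matrices. They proved the lower bound $(D-r)\sigma^2$, and showed that nuclear norm regularization is asymptotically within a factor of three of it. Better shrinkage rules are known in asymptotic models (Shabalin & Nobel, 2013; Gavish & Donoho, 2017). To our knowledge, the finite-sample value has not been determined for any nontrivial size and rank.

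In this paper, we show that the minimax risk is exactly $D\sigma^2$, with no remainder term. This holds for all complex matrices, and for real matrices whenever the larger dimension exceeds the rank by a sufficiently large multiple of the logarithm of the smaller one. In the complex case the optimal estimator rescales the $r$ leading singular values by a formula involving the discarded ones. Its analysis combines an exact risk identity with a monotonicity property of Schur polynomials. The real case is different, and we show that the identity can fail there.

We apply these results to two tensor problems: regression streams with a rank constraint on one mode, and denoising at low tubal rank. The paper is theoretical and reports no experiments.

## 2. Exactly Minimax Low-Rank Estimation

### 2.1. Preliminaries

**Model.** Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and set $\beta=1$ or $\beta=2$ respectively. We observe
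$$Y=W+E\in\mathbb F^{m\times n},$$
where the entries of $E$ are independent centered Gaussians, circularly symmetric if complex, with $\mathbb E|E_{kl}|^2=1$. Other known noise levels follow by scaling. We assume $1\le r<m\le n$ and write
$$a=m-r,\qquad b=n-r,\qquad c=n-m,\qquad D=r(m+n-r)=mn-ab.$$
The letter $C$ denotes a positive absolute constant that may change from line to line.

**Minimax Risk.** The risk of an estimator is $\mathcal R(\widehat W)=\mathbb E\|\widehat W-W\|_F^2$. The minimax risk is
$$\mathfrak M_{\mathbb F}(m,n,r)=\inf_{\widehat W}\ \sup_{\operatorname{rank}W\le r}\mathcal R(\widehat W),$$
where the infimum is over all estimators.

**Spectral Weights.** Write the SVD as $Y=\sum_k\sqrt{\lambda_k}\,u_kv_k^*$, where $\lambda_1>\dots>\lambda_m>0$ almost surely. For weights $w=w(\lambda)\in\mathbb R^m$, put
$$Y[w]=\sum_k w_k\sqrt{\lambda_k}\,u_kv_k^*.$$
A best rank-$r$ approximation of a matrix $X$ is denoted by $X_r$.

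**Leading and Trailing Indices.** Throughout, $i,i'$ range over $\{1,\dots,r\}$ and $j,j'$ range over $\{r+1,\dots,m\}$. We set
$$S=\sum_j\lambda_j,\qquad d_{ij}=\lambda_i-\lambda_j,\qquad A_i=\sum_j\frac1{d_{ij}},\qquad B_j=\sum_i\frac1{d_{ij}}.$$

### 2.2. General Framework

We describe an estimator $Y[w]$ by the weights $p=1-w$ that it removes. With $\partial_k=\partial/\partial\lambda_k$, define
$$\operatorname{df}(p)=\frac2\beta\sum_k\lambda_k\partial_kp_k+(c+1)\sum_kp_k+2\sum_{k<l}\frac{\lambda_kp_k-\lambda_lp_l}{\lambda_k-\lambda_l},$$
$$\Gamma(p)=2\operatorname{df}(p)-\sum_k\lambda_kp_k^2 .$$
Stein's unbiased risk formula, justified for our weights in Lemma 1, reads
$$\mathcal R(Y[1-p])=mn-\mathbb E\,\Gamma(p).\tag{1}$$

If $\operatorname{rank}W\le r$, then $\mathbb ES\le ab$ by Lemma 2. To obtain risk at most $D$, it therefore suffices to solve the differential inequality
$$\Gamma(p)\ge 2ab-S.\tag{2}$$
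Over $\mathbb C$ we solve (2) with equality. Over $\mathbb R$ we solve it up to an error whose mean is at most $ab-\mathbb ES$. That margin tends to zero for strong signals, so the error must shrink along with it. This is why an asymptotic risk calculation does not suffice.

### 2.3. Corrected Low-Rank Projection

Algorithm 1 replaces the truncated SVD. It takes one SVD and returns a matrix of rank at most $r$.

> **Algorithm 1** Corrected Low-rank Projection (CLP)
>
> **Input:** matrix $Y$ and rank $r$.
>
> 1. Compute the SVD of $Y$.
> 2. If $\mathbb F=\mathbb C$, set $w_i=(1-2A_i)_+$.
> 3. If $\mathbb F=\mathbb R$ and $b>10a$, set $w_i=1-\lambda_{r+1}/\lambda_i$.
> 4. If $\mathbb F=\mathbb R$ and $b\le10a$, set $N=a+b$ and $w_i=f(\lambda_i)/\lambda_i$, where
> $$f(\lambda)=\min\Big\{\Big(\sqrt{(\lambda^2-2N\lambda)_+}-\tfrac N{20}\Big)_+,\ 21(\lambda-\lambda_{r+1})\Big\}.$$
>
> **Output:** $\operatorname{CLP}(Y,r)=\sum_{i}w_i\sqrt{\lambda_i}\,u_iv_i^*$.

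**Subspace Averaging.** For real matrices with $b\le10a$ and large rank, we need a second estimator. Let $\langle\cdot\rangle_t$ denote the average over rank-$a$ orthogonal projections $\Pi$ of $\mathbb R^m$, with density proportional to $\exp(-t\|\Pi Y\|_F^2/4)$ relative to the uniform law. Set
$$\widehat W_t=Y-t\langle\Pi\rangle_tY+(t-1)(Y-Y_r).\tag{3}$$
The estimator is the average of $\widehat W_t$ over $t\in[1,1+\delta]$ with density proportional to $t^{-2}$, where $\delta$ is a small absolute constant. It need not have low rank, and we make no claim about its computational cost.

### 2.4. Theoretical Analysis

We state the guarantees here and prove them in Appendix A.

**Theorem 1 (Complex Matrices).** *For all $1\le r<m\le n$,*
$$\mathfrak M_{\mathbb C}(m,n,r)=r(m+n-r),$$
*and CLP attains this value. Moreover, the estimator $\widetilde W=Y[w]$ with $w_i=1-2A_i$ and $w_j=2B_j$ satisfies, for every complex $W$ of any rank,*
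$$\mathcal R(\widetilde W)\le r(m+n-r)+\|W-W_r\|_F^2.\tag{4}$$

Thus, for every complex signal of rank at most $r$, CLP lowers the expected error of $Y$ by at least the codimension $ab$. No condition on the singular values of the signal is needed. Inequality (4) has the form of the bias–variance decomposition of a linear projection, with both constants equal to one.

**Theorem 2 (Real Matrices).** *There are absolute constants $C_0,C_1$ such that, for $1\le r<m\le n$:*

*(a) If $n-r\ge C_0\log m$, then $\mathfrak M_{\mathbb R}(m,n,r)=r(m+n-r)$.*

*(b) If $r\le n/C_1$, then the same identity holds and CLP attains this value.*

When the condition in (a) fails, the estimator $Y$ has risk $D+ab\le D+C_0^2\log^2m$. Since the lower bound $D$ always holds, every real problem satisfies
$$D\le\mathfrak M_{\mathbb R}(m,n,r)\le D+C_0^2\log^2m.$$
The next result shows that the condition in (a) cannot simply be dropped.

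**Proposition 3 (A Real Obstruction).** *There is $\varepsilon_0>0$ such that, for every $n\ge2$,*
$$\mathfrak M_{\mathbb R}(n,n,n-1)\ge n^2-1+\varepsilon_0 .$$

### 2.5. Applications to Tensor Data

**Regression Streams**

Consider the regression model of Yu et al. (2015),
$$\mathcal X_{:,t,k}=\mathcal W_{:,:,k}\,\mathcal Z_{:,t,k}+\mathcal E_{:,t,k},\qquad \mathcal W\in\mathbb F^{P\times Q\times M}.$$
Assume that the noise is white Gaussian with known variance $\sigma^2$. Assume also that the predictors are independent of the noise, and condition on them. We constrain the mode-1 unfolding by $\operatorname{rank}\mathcal W_{(1)}\le R$, where $1\le R<\min(P,QM)$.

At time $T$, write $Z_k=\mathcal Z_{:,1:T,k}$ and suppose that each $\Sigma_k=Z_kZ_k^*$ is invertible. The loss is
$$\sum_k\|(\widehat{\mathcal W}-\mathcal W)_{:,:,k}Z_k\|_F^2.$$
Step 1 computes the least squares slices $\widehat W_k$. Step 2 applies CLP to
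$$Y=\sigma^{-1}\big[\widehat W_1\Sigma_1^{1/2},\dots,\widehat W_M\Sigma_M^{1/2}\big],$$
transposed if necessary, and undoes the scaling.

**Corollary 4 (Optimality of Two Steps).** *In this model, suppose that $\mathbb F=\mathbb C$, or that $\mathbb F=\mathbb R$ and $\max(P,QM)\ge C_1R$. At every such time $T$, the minimax risk is $\sigma^2R(P+QM-R)$, and the two-step method attains it.*

*Proof.* The matrix $Y$ is sufficient. It equals $\sigma^{-1}[\mathcal W_{:,:,k}\Sigma_k^{1/2}]_k$ plus standard Gaussian noise. This change of parameters is a rank-preserving bijection, and it turns the loss into $\sigma^2$ times the squared Frobenius error. Apply Theorem 1 or Theorem 2(b). ∎

**Low Tubal Rank**

A tensor has tubal rank at most $r$ if every frontal slice has rank at most $r$ after a discrete Fourier transform along the third mode (Kilmer et al., 2013). Here the complex theorem is needed even for real data.

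**Corollary 5 (Tubal Rank).** *If $n-r\ge C_0\log m$, the minimax risk of denoising a real $m\times n\times M$ tensor of tubal rank at most $r$ in standard Gaussian noise is exactly $Mr(m+n-r)$.*

*Proof.* The unitary Fourier transform gives independent matrix problems. There is one real problem for each self-conjugate frequency. There is one complex problem, counted twice in the loss, for each conjugate pair. Theorems 1 and 2(a) give the upper bound, and products of the priors in Lemma 3 give the lower bound. ∎

### 2.6. Discussion

The closest earlier work is Donoho and Gavish (2014). They conjectured that, for square matrices of small rank fraction, nuclear norm regularization is asymptotically a factor of three from minimax. Romanov and Gavish (2018) conjectured that the Donoho–Gavish lower bound is asymptotically tight. Both statements follow from Theorem 2 and the limits computed by Donoho and Gavish. Earlier finite-sample oracle inequalities (Bunea et al., 2011; Koltchinskii et al., 2011) have the right order but larger constants.

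Our estimators have several ancestors. Sums of reciprocal spectral gaps appear in Stein's (1975) covariance estimator and in rotationally invariant denoisers (Troiani et al., 2022). OptShrink (Nadakuditi, 2014) also reweights the leading singular values using the trailing ones, with asymptotic guarantees. Step 3 of CLP is a rule of Efron–Morris (1972) type, and Step 4 regularizes the shrinker of Gavish and Donoho (2017). At $t=1$, estimator (3) is the exponentially weighted mixture of Leung and Barron (2006), and we use their cancellation in the risk formula. Formula (1) is due to Stein (1981), and its spectral form appears in Candès et al. (2013).

The new ingredients are the exact solution of (2), the argument that its trailing part can be discarded, and the comparison of the real error terms with $ab-\mathbb ES$.

## 3. Conclusion

In white Gaussian noise of known variance, a rank constraint has the same minimax risk as a linear constraint of the same dimension. This holds for all complex matrices and for real matrices with $n-r\ge C_0\log m$, and it fails for real square matrices of corank one.

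We have not classified the remaining real cases or optimized $C_0$ and $C_1$. We do not know whether a low-rank estimator attains the minimax risk throughout the range of Theorem 2(a). Our tensor results do not cover simultaneous rank constraints on several modes, autoregressive predictors, or the randomized acceleration of Yu et al. (2015).

## Appendix A. Proofs

### A.1. Three Lemmas

In SVD coordinates, the density of $\lambda$ on the chamber $\{\lambda_1>\dots>\lambda_m>0\}$ is
$$\varrho(\lambda)\propto h(\lambda)\prod_k e^{-\beta\lambda_k/2}\lambda_k^{\beta(c+1)/2-1}\prod_{k<l}(\lambda_k-\lambda_l)^\beta.$$
Here $h(\lambda)$ is the average of $\exp(\beta\operatorname{Re}\langle W,Y\rangle)$ over uniformly distributed singular vectors. Put $g_k=(2/\beta)\,\partial_k\log h$. Differentiating under this average gives
$$\mathbb E\big[\operatorname{Re}\langle W,\sqrt{\lambda_k}u_kv_k^*\rangle\,\big|\,\lambda\big]=\lambda_kg_k.$$
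Consequently,
$$\mathcal R(Y[w])=\|W\|_F^2+\mathbb E\sum_k\lambda_k(w_k^2-2w_kg_k).\tag{5}$$

**Lemma 1 (Risk Formula).** *Let $p$ be locally Lipschitz on the chamber. Suppose that all $p_k$ and $\lambda_k\partial_kp_k$ are bounded, or that $\beta=2$ and each $p_k$ is a linear combination of $1$ and the $1/d_{ij}$. Then (1) holds for every $W$.*

*Proof.* Under either hypothesis, $\lambda_kp_k\varrho$ vanishes on the boundary of the chamber and decays exponentially. All terms below are integrable. In the second case this is because $\varrho$ contains each factor $d_{ij}$ twice.

Expand $\int\partial_k(\lambda_kp_k\varrho)=0$, multiply by $2/\beta$, and sum over $k$. This gives
$$\mathbb E\operatorname{df}(p)=\mathbb E\sum_k\lambda_kp_k(1-g_k)=\mathbb E\operatorname{Re}\langle E,Y[p]\rangle .$$
Now expand $\mathbb E\|E-Y[p]\|_F^2$. ∎

**Lemma 2 (Residual Bound).** *(i) Over either field, $\mathbb ES\le ab+\|W-W_r\|_F^2$.*

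*(ii) Suppose $\mathbb F=\mathbb R$ and $\operatorname{rank}W\le r$. There are a standard Gaussian $a\times b$ matrix $G$ and a random variable $\theta$, independent of $G$, with the following properties. If $\omega_1\ge\dots\ge\omega_a$ are the eigenvalues of $GG^\top$, then*
$$\lambda_{r+k}\le\omega_k,\qquad\sum_i\frac1{\lambda_i}\le\theta,\qquad ab-\mathbb ES\ge\frac{ab}4\,\mathbb E\min(1,\theta).$$

*Proof.* Rotate the rows so that the last $a$ rows of $W$ have squared norm $\|W-W_r\|_F^2$. Project the rows of $Y$ onto the span of its first $r$ rows. This span is independent of the noise in the other rows. The result has rank at most $r$, and its expected squared distance from $Y$ is at most $ab+\|W-W_r\|_F^2$. This proves (i).

In (ii), the last $a$ rows are pure noise. A rotation of the columns that depends only on the first $r$ rows brings $Y$ to the form
$$\begin{pmatrix}L&0\\G_0&G\end{pmatrix},$$
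where $L,G_0,G$ are independent and $G_0,G$ are standard Gaussian. Let $K=L^\top L+G_0^\top G_0$ and $\theta=\operatorname{tr}K^{-1}$.

Setting the first $r$ columns to zero is a perturbation of rank $r$, so $\lambda_{r+k}\le\omega_k$. Since $K$ is a principal submatrix of $Y^\top Y$, interlacing gives $\sum_i1/\lambda_i\le\theta$. Projecting onto the span of the first $r$ columns gives
$$\mathbb ES\le b\big(a-\mathbb E\operatorname{tr}(G_0K^{-1}G_0^\top)\big).$$

For a row $z^\top$ of $G_0$, put
$$K'=K-zz^\top,\qquad \theta'=\operatorname{tr}K'^{-1}\ge\theta,\qquad \zeta=z^\top K'^{-1}z.$$
Then $z^\top K^{-1}z=\zeta/(1+\zeta)$. Given $K'$, the variable $\zeta$ has mean $\theta'$ and second moment at most $3\theta'^2$. By Cauchy–Schwarz,
$$\mathbb E\Big[\frac\zeta{1+\zeta}\,\Big|\,K'\Big]\ge\frac{\theta'}{1+3\theta'}\ge\frac{\min(1,\theta')}4 .$$
Take expectations and sum over the $a$ rows. ∎

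Write $\omega=\omega_1$. Lemmas 1 and 2 give the following criterion.

**Criterion.** *Let $\mathbb F=\mathbb R$ and $\operatorname{rank}W\le r$, and let $p$ satisfy the hypothesis of Lemma 1. Then $\mathcal R(Y[1-p])\le D$ provided that, for some function $\xi$,*
$$\Gamma(p)\ge2ab-S-\xi(G)\min(1,\theta)\qquad\text{and}\qquad\mathbb E\,\xi(G)\le ab/4.\tag{6}$$

We also use the tail bound of Davidson and Szarek (2001):
$$\mathbb P(\sqrt\omega>\sqrt a+\sqrt b+s)\le e^{-s^2/2},\qquad s\ge0.\tag{7}$$
In particular, $\mathbb E\omega^k\le Cb^k$ for $k=1,2,4$.

**Lemma 3 (Lower Bound).** *Let $1\le k\le r$. Suppose that some prior on $(m-k)\times(n-k)$ matrices of rank at most $r-k$ has Bayes risk $B$. Then the supremum of the Bayes risks of priors on $m\times n$ matrices of rank at most $r$ is at least*
$$mn-(m-k)(n-k)+B.$$
*In particular, taking $k=r$ gives $\mathfrak M_{\mathbb F}(m,n,r)\ge D$.*

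*Proof.* Draw $W'$ from the given prior. Draw independent blocks $H_{11},H_{12},H_{21}$ with independent Gaussian entries of variance $v$. For $s>0$, the matrix
$$W^{(s)}=\begin{pmatrix}sI_k+H_{11}&H_{12}\\H_{21}&W'+H_{21}(sI_k+H_{11})^{-1}H_{12}\end{pmatrix}$$
has rank at most $r$ almost surely. Subtracting the known block $sI_k$ does not change the Bayes risk. As $s\to\infty$, the shifted matrix converges almost surely to the matrix with independent blocks $H_{11},H_{12},H_{21},W'$. Its Bayes risk is
$$\frac v{1+v}\big(mn-(m-k)(n-k)\big)+B.$$

The Bayes risk is the integral of the posterior variance against the marginal density of $Y$. Under weak convergence of priors this integrand converges pointwise, because a polynomial times a Gaussian density is bounded and continuous. By Fatou's lemma, the lower limit of the Bayes risks is at least the displayed value. Let $v\to\infty$. ∎

### A.2. Proof of Theorem 1

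**Step 1: an exact solution of (2).** The estimator $\widetilde W$ has $p_i=2A_i$ and $p_j=1-2B_j$. Define
$$\mathsf A=\sum_i\lambda_iA_i^2,\qquad\mathsf B=\sum_j\lambda_jB_j^2,\qquad\mathsf L=\sum_j\lambda_jB_j,$$
$$\mathsf A'=\sum_{i,j}\frac{\lambda_i}{d_{ij}^2},\qquad\mathsf B'=\sum_{i,j}\frac{\lambda_j}{d_{ij}^2}.$$
Since $\sum_iA_i=\sum_jB_j$, we have $\sum_kp_k=a$. Also,
$$\sum_k\lambda_k\partial_kp_k=-2(\mathsf A'+\mathsf B'),\qquad\sum_k\lambda_kp_k^2=S+4(\mathsf A+\mathsf B-\mathsf L).$$
For the pair sum in $\operatorname{df}(p)$, use
$$\frac{\lambda_iA_i-\lambda_{i'}A_{i'}}{\lambda_i-\lambda_{i'}}=-\sum_j\frac{\lambda_j}{d_{ij}d_{i'j}},\qquad\frac{\lambda_jB_j-\lambda_{j'}B_{j'}}{\lambda_j-\lambda_{j'}}=\sum_i\frac{\lambda_i}{d_{ij}d_{ij'}}.$$
The contributions to $\sum_{k<l}(\lambda_kp_k-\lambda_lp_l)/(\lambda_k-\lambda_l)$ are:

- $\mathsf B'-\mathsf B$ from pairs of leading indices;
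- $\binom a2+\mathsf A'-\mathsf A$ from pairs of trailing indices;
- $2\mathsf A+2\mathsf B-\mathsf L$ from mixed pairs.

Because $\beta=2$, the terms $\mathsf A'$ and $\mathsf B'$ cancel. Using $a+c=b$, we obtain
$$\operatorname{df}(p)=ab+2(\mathsf A+\mathsf B-\mathsf L),\qquad\Gamma(p)=2ab-S.$$
Lemma 1 gives $\mathcal R(\widetilde W)=D+\mathbb ES-ab$. Lemma 2(i) then proves (4).

**Step 2: a monotonicity property.** Suppose $\operatorname{rank}W\le r$. We claim that
$$g_k\ge0\ \text{ for all }k,\qquad g_j\le B_j\ \text{ for }j>r.\tag{8}$$

The function $h$ is the complex hypergeometric function ${}_0\widetilde F_1$ of two matrix arguments. It has an everywhere convergent expansion
$$h(\lambda)=\sum_\pi c_\pi\,s_\pi(WW^*)\,s_\pi(\lambda),\qquad c_\pi>0,$$
over partitions $\pi$ with at most $m$ parts (James, 1964). Here $s_\pi$ is the Schur polynomial, evaluated at the eigenvalues when its argument is a matrix. Schur polynomials have nonnegative coefficients, so $g_k\ge0$. Moreover, $s_\pi(WW^*)=0$ whenever $\pi$ has more than $r$ parts.

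Fix $j$ and put $y=(\lambda_1,\dots,\lambda_r,\lambda_j)$. The branching rule (Macdonald, 1995, §I.5) writes $s_\pi(\lambda)$ as a sum of terms $s_\mu(y)$ with $\mu\subseteq\pi$. The coefficients are nonnegative and do not depend on $\lambda_j$.

Let $\mu$ have at most $r$ parts, and set $e_l=\mu_l+r+1-l$, so that $e_{r+1}=0$. In the determinant formula for $s_\mu(y)$, the last column consists of ones. Subtracting consecutive rows gives
$$\begin{aligned}
s_\mu(y)\prod_{k<l\le r+1}(y_k-y_l)&=\det\big[y_k^{e_l}-y_{k+1}^{e_l}\big]_{k,l\le r}\\
&=\Big(\prod_{l\le r}e_l\Big)\int_{\prod_{k\le r}[y_{k+1},\,y_k]}\det\big[t_k^{e_l-1}\big]_{k,l\le r}\,dt.
\end{aligned}$$
The integrand equals $s_\mu(t)\prod_{k<l}(t_k-t_l)\ge0$. The variable $\lambda_j=y_{r+1}$ enters only as a lower limit of integration, so this expression is nonincreasing in $\lambda_j$.

Summing over $\mu$ and $\pi$ shows that $h(\lambda)\prod_i(\lambda_i-\lambda_j)$ is nonincreasing in $\lambda_j$. Its logarithmic derivative is $g_j-B_j$, which proves (8).

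**Step 3: discarding the trailing part.** In (5), a trailing weight $w_j=2B_j$ contributes $4\lambda_jB_j(B_j-g_j)$, which is nonnegative by (8). A negative leading weight also contributes a nonnegative amount, since $g_i\ge0$. Setting all these weights to zero turns $\widetilde W$ into CLP. Hence
$$\mathcal R(\operatorname{CLP})\le\mathcal R(\widetilde W)\le D.$$
Lemma 3 gives the matching lower bound. ∎

### A.3. Proof of Theorem 2(b)

From now on, $\mathbb F=\mathbb R$ and $\operatorname{rank}W\le r$. Put $\lambda_*=\lambda_{r+1}$, so that $\lambda_*\le\omega$. By Lemma 3, it suffices to verify (6).

Both real branches of CLP have $p_j=1$ and $p_i=y_i/\lambda_i$, where $y_i=y(\lambda_i)$ and the Lipschitz function $y$ depends on $\lambda_*$. Lemma 1 applies, and substitution gives
$$\Gamma(p)=2ab-S+\sum_i\big(\Phi_i+4y'(\lambda_i)\big)+4\sum_{i<i'}\frac{y_i-y_{i'}}{\lambda_i-\lambda_{i'}},\tag{9}$$
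where
$$\Phi_i=\frac{2(c-1)y_i-y_i^2}{\lambda_i}+4\sum_j\frac{y_i-\lambda_j}{d_{ij}}.$$

**Case $b>10a$.** Here $y\equiv\lambda_*$, so
$$\Gamma(p)\ge2ab-S-(\lambda_*-2c+2)_+\sum_i\frac{\lambda_*}{\lambda_i}.$$
The last sum is at most $\min(r,\omega\theta)\le(r+\omega)\min(1,\theta)$. Thus (6) holds as soon as
$$\mathbb E\big[(r+\omega)(\omega-2c+2)_+\big]\le ab/4.\tag{10}$$

We have $2c\ge1.8b$ and $(\sqrt a+\sqrt b)^2\le1.74b$. By (7), the left side of (10) is at most $C(r+b)b\,e^{-b/C}$. So (10) holds whenever $b\ge C_0\log m$, with $C_0$ large enough. This includes $r\le n/C_1$ when $C_1$ is large, since then $n\ge C_1$ and $b\ge n/2$.

**Case $b\le10a$.** Here $y(\lambda)=\lambda-f(\lambda)$. By enlarging $C_1$, we can make $N$ as large, and $r/N$ as small, as we wish. Write
$$s(\lambda)=\sqrt{(\lambda^2-2N\lambda)_+},\qquad y_0(\lambda)=\lambda-s(\lambda),\qquad f_0=(s-N/20)_+,\qquad\Omega=N+\omega.$$
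The function $f_0$ vanishes up to $\vartheta=N(1+\sqrt{1+1/400})$. Above $\vartheta$,
$$1\le f_0'=\sqrt{1+N^2/s^2}\le\min\{21,\ 1+CN^2/\lambda^2\}.$$
We have $f=f_0$ for $\lambda\ge2\lambda_*$. If $\lambda_*\le\vartheta$, then $f=f_0$ for all $\lambda\ge\lambda_*$.

*Indices with $\lambda_i\le2N$.* For these, $y_i=\lambda_i$ and
$$\Phi_i+4y'(\lambda_i)=2N-\lambda_i+2\ge0.$$
Pairs of such indices also contribute positively to (9). Let $I=\{i:\lambda_i>2N\}$ be the remaining set. Then
$$\sum_{i\in I}\frac1{\lambda_i}\le\min\Big(\frac r{2N},\theta\Big)\le\min(1,\theta).\tag{11}$$

*Derivative terms.* We have $y'=1$ below $2N$ and $y'\ge-C\Omega^2/\lambda^2$ above it. For $i\in I$, integration shows that $y'(\lambda_i)$ and every divided difference with larger endpoint $\lambda_i$ are at least $-C\Omega^2/(N\lambda_i)$. The total of these terms in (9) is therefore at least
$$-C\frac rN\,\Omega^2\sum_{i\in I}\frac1{\lambda_i}.$$

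*A crude bound on $\Phi_i$.* We always have $0\le y_i\le3\Omega$. The ratio $(y_i-\lambda_j)/d_{ij}=1-f(\lambda_i)/d_{ij}$ is always at least $-21$. When $\lambda_i\ge2\lambda_*$, it is at least $-2\lambda_*/\lambda_i$. Hence $\lambda_i\Phi_i\ge-C\Omega^2$.

*A sharp bound on $\Phi_i$.* For $\lambda\ge2N$ we have $y_0^2-2\lambda y_0+2N\lambda=0$. For $i\in I$, this gives the identity
$$\lambda_i\Phi_i=-\big(y_i-y_0(\lambda_i)\big)^2-2y_i-2f(\lambda_i)\Big(N+2\sum_j\frac{\lambda_j}{d_{ij}}-y_0(\lambda_i)\Big).\tag{12}$$
Let $\mathcal G$ be the event, determined by $G$, that $\omega\le(2N+\vartheta)/2$ and
$$N+2\sum_{k\le a}\frac{\omega_k}{\lambda-\omega_k}\le y_0(\lambda)+\frac{N^2}{400\lambda}\qquad\text{for all }\lambda\ge\vartheta.\tag{13}$$

We claim that $\mathbb P(\mathcal G)\to1$ as $N\to\infty$, uniformly over $a\le b\le10a$. It suffices to consider sequences along which $a/b$ converges. The bound on $\omega$ follows from (7), since $(\sqrt a+\sqrt b)^2\le2N$.

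The empirical law of the $\omega_k/N$ converges in probability to the correspondingly scaled Marchenko–Pastur (1967) law. Under that law, the left side of (13) equals
$$\lambda-\sqrt{\lambda^2-2N\lambda+c^2}\le y_0(\lambda).$$
The functions $x\mapsto\ell x/(\ell-x)$, for $\ell\ge\vartheta/N$, are uniformly bounded and equicontinuous on $[0,1+\vartheta/(2N)]$. So the error from replacing the empirical law is $o_{\mathbb P}(1)N^2/\lambda$, uniformly in $\lambda\ge\vartheta$. This proves the claim.

On $\mathcal G$ we have $f=f_0$. For $i\in I$ it follows that $|y_i-y_0(\lambda_i)|\le N/20$ and $y_i\le3N$. Since $\lambda_{r+k}\le\omega_k$, and $f(\lambda_i)=0$ unless $\lambda_i>\vartheta$, equations (12) and (13) give
$$\lambda_i\Phi_i\ge-\tfrac3{400}N^2-6N.$$

*Conclusion.* By (11), the first part of (6) holds with
$$\xi(G)=\tfrac3{400}N^2+6N+C\Omega^2\big(r/N+\mathbf 1_{\mathcal G^c}\big).$$
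We have $\mathbb E\Omega^4\le CN^4$ and $ab/4\ge N^2/49$. By Cauchy–Schwarz, $\mathbb E\xi(G)\le ab/4$ when $C_1$ is large enough. ∎

### A.4. Proof of Theorem 2(a)

The case $b>10a$ was settled by (10). Assume $b\le10a$. We verify (6) for the subspace averaging estimator.

**Step 1: coordinates on the Grassmannian.** Express $\Pi$ in the basis $u_1,\dots,u_m$, and first let it be uniformly distributed. Then $I-\Pi$ projects onto the span of the first $r$ columns $\binom{O_1}{O_2}$ of a Haar orthogonal matrix, where $O_2$ is $a\times r$. Write the polar decomposition $O_1=V(O_1^\top O_1)^{1/2}$, and put $x=O_2V^\top$. The two diagonal blocks of $\Pi$ are $x^\top x$ and $I-xx^\top$.

By invariance, $V$ is Haar distributed and independent of $O_2$, so $x$ has the law of $O_2$. For $a+r\le m$, an $a\times r$ block of a Haar orthogonal matrix of order $m$ has density proportional to $\det(I-x^\top x)^{(m-a-r-1)/2}$ on $\|x\|_{\rm op}<1$ (Eaton, 1989, Chapter 7). Here the exponent is $-1/2$.

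In these coordinates,
$$\|\Pi Y\|_F^2=S+H(x),\qquad H(x)=\sum_{i,j}d_{ij}x_{ji}^2.$$
Under $\langle\cdot\rangle_t$, the matrix $x$ therefore has density proportional to
$$e^{-tH(x)/4}\det(I-x^\top x)^{-1/2}\,\mathbf 1\{\|x\|_{\rm op}<1\}.$$
Let $J(t)$ be the integral of this function, and define
$$\psi(t)=\log\big(t^{ar/2}J(t)\big),\qquad q_k=\langle\Pi_{kk}\rangle_t,$$
$$\kappa_t=\langle\|x\|_F^2\rangle_t=\sum_iq_i=\sum_j(1-q_j).$$

**Step 2: the differential inequality.** By sign symmetry, $\langle\Pi\rangle_t$ is diagonal. Hence (3) equals $Y[1-p^t]$ with $p^t=tq-(t-1)e$, where $e$ is the indicator vector of the trailing indices.

Over $\mathbb R$, $\operatorname{df}(p)$ is the Euclidean divergence of the map $Y\mapsto Y[p]$ (Candès et al., 2013). The map $Y\mapsto\langle\Pi\rangle_tY$ is smooth, with derivatives of polynomial growth. So (1) holds for $p^t$, and for averages over $t$, by Stein's lemma for the term $tq$ and the proof of Lemma 1 for the term $e$. Thus the criterion (6) applies.

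Differentiating the average gives
$$\operatorname{df}(tq)=t\,an-\tfrac{t^2}2\big(\langle\|\Pi Y\|_F^2\rangle_t-\|\langle\Pi\rangle_tY\|_F^2\big),$$
and hence
$$\Gamma(tq)=2t\,an-t^2\big(S+\langle H\rangle_t\big).$$
We also have
$$\operatorname{df}(e)=ab-2\sum_j\lambda_jB_j\le ab,\qquad\sum_j\lambda_jq_j\ge S-\lambda_*\kappa_t,\qquad\psi'(t)=\frac{ar}{2t}-\frac{\langle H\rangle_t}4.$$
For $t\ge1$, it follows that
$$\begin{aligned}
\Gamma(p^t)&=\Gamma(tq)-2(t-1)\operatorname{df}(e)+2t(t-1)\sum_j\lambda_jq_j-(t-1)^2S\\
&\ge2ab-S+4t^2\psi'(t)-2t(t-1)\lambda_*\kappa_t .
\end{aligned}$$
Let $\bar p$ be the average of $p^t$ over $[1,1+\delta]$ with density $\frac{1+\delta}{\delta}t^{-2}$, where $0<\delta\le1$. Since $\Gamma$ is concave,
$$\Gamma(\bar p)\ge2ab-S-\frac{4(1+\delta)}\delta\big(\psi(1)-\psi(1+\delta)\big)-4\delta\,\omega\sup_{t\ge1}\kappa_t.\tag{14}$$

**Step 3: bounding the change in $\psi$.** For $t\ge1$, rescaling $x$ gives
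$$t^{ar/2}J(t)=\int_{\|x\|_{\rm op}^2<t}\frac{e^{-H/4}\,dx}{\det(I-x^\top x/t)^{1/2}}\ge\int_{\|x\|_{\rm op}<1}e^{-H/4}\,dx.$$
The last integral equals $J(1)\langle\det(I-x^\top x)^{1/2}\rangle_1$. Let $s_k$, for $k\le\min(a,r)$, be the squared singular values of $x$. By Jensen's inequality,
$$\psi(1)-\psi(t)\le\frac12\Big\langle\sum_k\log\frac1{1-s_k}\Big\rangle_1.$$

Given the singular vectors of $x$, the $s_k$ have density proportional to
$$\prod_ke^{-\nu_ks_k}s_k^{\alpha}(1-s_k)^{-1/2}\prod_{k<l}|s_k-s_l|,\qquad\alpha=\frac{|a-r|-1}2.$$
Here $\nu_k\ge0$, because $4\nu_k$ is a weighted mean of the leading eigenvalues minus a weighted mean of the trailing ones.

Integrate by parts in each $s_k$ against $F(s)=s^2(1-s)^{3/4}$. The boundary terms vanish, so
$$\Big\langle\sum_k\Big(F'(s_k)+\frac{F(s_k)}{2(1-s_k)}+\frac{\alpha F(s_k)}{s_k}\Big)+\sum_{k<l}\frac{F(s_k)-F(s_l)}{s_k-s_l}\Big\rangle_1=\Big\langle\sum_k\nu_kF(s_k)\Big\rangle_1\ge0.$$
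We have
$$F'(s)+\frac{F(s)}{2(1-s)}\le2s-\frac{s^2}{4(1-s)^{1/4}},\qquad\frac{\alpha F(s)}s\le\frac{|a-r|}2\,s.$$
Since $F'(s)\le2s$, each divided difference is at most $s_k+s_l$. Therefore
$$\Big\langle\sum_k\frac{s_k^2}{(1-s_k)^{1/4}}\Big\rangle_1\le4\Big(\frac m2+1\Big)\kappa_1\le4m\,\kappa_1.$$

For $0<s<1$,
$$\log\frac1{1-s}\le(2+8\log m)\,s+\frac{16s^2}{m(1-s)^{1/4}}.$$
For $s\le1/2$ this follows from $-\log(1-s)\le2s$. For $s>1/2$ it follows from $\log z\le\log m+z/m$ with $z=(1-s)^{-1/4}$. Combining these bounds, and using $m\ge2$,
$$\psi(1)-\psi(1+\delta)\le C\kappa_1\log m.\tag{15}$$

**Step 4: bounding $\kappa_t$.** Condition on all columns of $x$ except the $i$-th, and put $K=I-\sum_{i'\ne i}x_{i'}x_{i'}^\top$. Then
$$\det(I-x^\top x)=\det K\cdot(1-x_i^\top K^{-1}x_i).$$
Write $x_i=\sin\phi\cdot K^{1/2}z$ with $\|z\|=1$, and condition also on $z$. The angle $\phi\in[0,\pi/2]$ has density proportional to $\sin^{a-1}\!\phi\;e^{-\nu\sin^2\phi}$, where
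$$\nu\sin^2\phi=\frac t4\sum_jd_{ij}x_{ji}^2 .$$

On this interval, $\frac14\sin^2\phi\le\sin^2(\phi/2)\le\frac12\sin^2\phi$. Restricting the normalizing integral to $[0,\pi/4]$ and rescaling gives
$$\int_0^{\pi/2}\sin^{a-1}\!\phi\;e^{-\nu\sin^2\phi}\,d\phi\ \ge\ 2^{-a}\int_0^{\pi/2}\sin^{a-1}\!\phi\;e^{-\frac\nu2\sin^2\phi}\,d\phi.$$
By Jensen's inequality, the conditional mean of $\nu\sin^2\phi$ is at most $2a\log2$.

For $t\ge1$ this yields $(\lambda_i-\lambda_*)q_i\le6a$. Since $q_i\le1$, we get $q_i\le(\omega+6a)/\lambda_i$. Together with $\kappa_t\le a$, this gives
$$\kappa_t\le(\omega+6a)\min(1,\theta)\qquad(t\ge1).\tag{16}$$

**Step 5: conclusion.** By (14)–(16), the first part of (6) holds with
$$\xi(G)=\Big(\frac{C\log m}\delta+4\delta\omega\Big)(\omega+6a).$$
Since $a\le b\le10a$,
$$\mathbb E\xi(G)\le Cb\Big(\frac{\log m}\delta+\delta a\Big).$$
Choose $\delta$ so that $C\delta\le1/8$. Since $a\ge C_0(\log m)/10$, taking $C_0$ large makes $C(\log m)/\delta\le a/8$. Then $\mathbb E\xi(G)\le ab/4$, so the risk is at most $D$. Lemma 3 gives the matching lower bound. ∎

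### A.5. Proof of Proposition 3

It suffices to find a prior on real $2\times2$ matrices of rank at most one with Bayes risk greater than $3$. For $n>2$, we then apply Lemma 3 with $k=n-2$.

Use the orthogonal coordinates
$$z=\frac{(Y_{11}+Y_{22},\ Y_{21}-Y_{12})}{\sqrt2},\qquad z'=\frac{(Y_{11}-Y_{22},\ Y_{12}+Y_{21})}{\sqrt2}.$$
Then $2\det Y=\|z\|^2-\|z'\|^2$. Let the two components of the signal have independent uniform directions and a common length $\rho$. Give $\rho$ the density $2\gamma\rho e^{-\gamma\rho^2}$, where $0<\gamma<1$. This signal has rank at most one.

Put $x=\|z\|$, $y=\|z'\|$, $\mu=1/(2+2\gamma)$, $s=\mu xy$ and $u=x-y$. Let $I_0,I_1$ be the modified Bessel functions. Weber's integral (Watson, 1944, §13.31) states that
$$\int_0^\infty\rho\,e^{-\alpha\rho^2}I_0(\rho x)I_0(\rho y)\,d\rho=\frac1{2\alpha}\,e^{(x^2+y^2)/(4\alpha)}I_0\Big(\frac{xy}{2\alpha}\Big).$$
It shows that the marginal density of $Y$ is
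$$\varphi(Y)=\frac{\gamma\mu}{2\pi^2}\,e^{-(1-\mu)(x^2+y^2)/2}\,I_0(s).$$

By Brown's (1971) identity, the Bayes risk is $4-\mathbb E\|\nabla\log\varphi\|^2=4+\mathbb E\Delta\log\varphi$. Define
$$\chi(s)=(\log I_0)''(s)+\frac{(\log I_0)'(s)}s=1-\frac{I_1(s)^2}{I_0(s)^2}>0.$$
The Bayes risk is then
$$4\mu+\mu^2\,\mathbb E\big[(x^2+y^2)\chi(s)\big]=4\mu+2\mu\,\mathbb E[s\chi(s)]+\mu^2\,\mathbb E[u^2\chi(s)].\tag{17}$$

The expansion $I_1/I_0=1-\frac1{2s}-\frac1{8s^2}+O(s^{-3})$ gives
$$|s\chi(s)-1|\le\frac C{(1+s)^2}\quad(s>0),\qquad\chi(s)\ge\frac1{Cs}\quad(s\ge1).$$
A change of variables shows that $(s,u)\in(0,\infty)\times\mathbb R$ has density
$$\frac{2\gamma}\mu\cdot\frac{s\,e^{-s}I_0(s)}{\sqrt{u^2+4s/\mu}}\;e^{-(1-\mu)u^2/2-2\gamma s}.$$
The function $\sqrt s\,e^{-s}I_0(s)$ is bounded and has a positive limit at infinity. So this density is at most $C\gamma e^{-u^2/4}$ everywhere, and at least $\gamma/C$ on $[1,1/\gamma]\times[1,2]$. It follows that
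$$\mathbb E[s\chi(s)]\ge1-C\gamma,\qquad\mathbb E[u^2\chi(s)]\ge\frac\gamma C\log\frac1\gamma .$$
Since $6\mu\ge3-3\gamma$, the Bayes risk (17) is at least
$$3-C\gamma+\frac\gamma C\log\frac1\gamma,$$
which exceeds $3$ for small $\gamma$. ∎
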